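# Inexact Restoration on possibly infeasible problems: local quadratic convergence under a second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Bueno, and Martínez proved that an Inexact Restoration method converges locally and quadratically to a solution that satisfies the linear independence constraint qualification and a strong second-order condition. We extend this result to problems that may have no feasible point. The goal is then to minimize the objective among the points of least infeasibility, which need not be isolated. We introduce a modified algorithm that uses three Jacobians and one Hessian per iteration and never tests whether the problem is feasible. It converges quadratically under a second-order condition on the active face, provided that an initial parameter is small and the initial error is small in relation to its square root. Under two quadratic growth conditions, both implied by the hypotheses of Birgin, Bueno, and Martínez, the parameter is chosen automatically. In the infeasible case we assume that one combination of the constraints has Lipschitz third derivatives, which are never evaluated. We prove that, with Lipschitz Hessians alone, no deterministic method with boundedly many evaluations per iteration can guarantee superlinear convergence in that case. A globalization is given for equality constrained problems whose objective is bounded below.

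**Key words:** Nonlinear programming, Inexact Restoration, infeasible problems, least constraint violation, quadratic convergence.

## 1 Introduction

Inexact Restoration (IR) methods [21, 3, 2] alternate between a phase that reduces the violation of the constraints and a phase that minimizes a model of the problem. We will apply them to

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\Omega=\{x\in\mathbb R^n \mid x_i\ge0 \text{ for } i\le p\}$, with $0\le p\le n$. Throughout, $f$ and the components of $h$ have locally Lipschitz Hessians on $\Omega$. We write

$$L(x,\lambda)=f(x)+\lambda^Th(x)\quad\text{and}\quad\phi(x)=\tfrac12\|h(x)\|^2.$$

Birgin, Bueno, and Martínez [2, Theorem 2.1] proved local quadratic convergence of an IR method with convex subproblems. They assume that the limit is a KKT point, that the linear independence constraint qualification (LICQ) holds, and that the Hessian of the Lagrangian is positive definite on the null-space of the Jacobian. Weaker hypotheses appear in the perturbed sequential quadratic programming (SQP) framework of [18]. Stabilized SQP [23, 14, 16], which was combined with IR in [13], needs no constraint qualification if a good multiplier is available. In all these local results the limit is feasible.

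A general-purpose solver cannot count on feasibility. When the constraints are inconsistent, the natural replacement for (1) is the problem of least constraint violation [9],

$$\text{Minimize } f(x) \text{ subject to } x \text{ being a minimizer of } \phi \text{ on } \Omega, \tag{2}$$

where both minimizations are understood locally. The behavior of Augmented Lagrangian methods on infeasible problems was studied in [4]. Convergence rates for convex problems were obtained in [7, 10], counting outer iterations that each require a complete minimization. Newton-type methods that converge rapidly to infeasible stationary points were developed in [6, 5, 1, 8]. Those analyses impose second-order sufficiency on the feasibility problem. The limit is therefore a strict minimizer of the infeasibility, and $f$ plays no role in locating it.

Strictness is a severe restriction. If only some of the constraints are in conflict, the variables not involved in the conflict usually keep their freedom, and the objective must decide their values. A small nonlinear example with nonisolated minimizers of $\phi$ is

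$$\Omega=\mathbb R^2,\qquad f(x)=x_2,\qquad h(x)=1+(x_2-x_1^2)^2. \tag{3}$$

The points of least infeasibility form a parabola, and the solution of (2) is the origin. Off the parabola, the restoration step of [2] has length $h(x)/\|\nabla h(x)\|$, which tends to infinity as $x\to0$. So the algorithm of [2] must be changed if its theorem is to cover (2).

One could impose stationarity of $\phi$ as a constraint and apply stabilized SQP. This would require third derivatives of $h$, or additional Hessians to approximate them, together with a good initial multiplier. We will show that none of these is necessary. Our results are the following.

- With one Hessian per iteration and a suitable initial point and parameter, we obtain quadratic convergence under a second-order condition for (2) on the active face (Theorem 2.1). Feasibility, constraint qualifications, and strict complementarity are not assumed. In the infeasible case we assume one more order of smoothness of the constraints.
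- Under the same smoothness and two quadratic growth conditions, any sufficiently close primal point is an adequate start (Theorem 3.1). This covers every problem covered by [2, Theorem 2.1], with no additional smoothness. It also covers (3).
- If $\Omega=\mathbb R^n$ and $f$ is bounded below, the method can be globalized without assuming that restoration succeeds, and the local rate is preserved (Theorem 4.1).
- In the infeasible case, Lipschitz Hessians and the growth conditions allow a deterministic method to guarantee at best linear convergence per evaluation (Theorem 5.1).

To our knowledge, quadratic convergence with one Hessian per iteration has not been established before for nonconvex problems (2) in which the minimizers of $\phi$ are infeasible and nonisolated.

Several ingredients are classical. Our restoration steps are regularized Newton steps, as in [20], with a frozen matrix. Our optimization step is the stabilized SQP step of Wright [23] with a particular multiplier. The idea of following the quadratic penalty path with a bounded number of steps per parameter is found in Gould [15] for regular feasible problems. Thresholds that identify active constraints and ranks come from [12] and [19]. The main new observation is that, at a properly restored point, the stabilized step cancels the third-order terms of $\phi$, even when its multiplier tends to infinity.

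Section 2 presents the local algorithm and Section 3 its automatic initialization. Section 4 deals with globalization and Section 5 with the lower bound. Section 6 contains conclusions.

**Notation.** Norms are Euclidean or induced by the Euclidean norm. For an index set $F$, the symbols $x_F$, $\nabla_F\phi$, and $\nabla^2_{FF}\phi$ denote the corresponding subvectors and submatrix. The pseudoinverse of $H$ is $H^+$. If $T$ is a symmetric trilinear form, $T[u]$ is the matrix defined by $a^TT[u]b=T(u,a,b)$.

## 2 A local algorithm that does not presume feasibility

**Algorithm 2.1.** Let $\hat x\in\Omega$ and $\rho_0>0$ be given.

**Step 0.** *Initialization*

Obtain $x^0$ from $\hat x$ by setting to zero every component $i\le p$ such that $\hat x_i\le\sqrt{\rho_0}$. These variables remain fixed, and all derivatives below are taken with respect to the others. Set $B_{-1}=\nabla^2\phi(x^0)$ and $k\leftarrow0$.

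**Step 1.** *Restoration Phase*

Starting from $z^0=x^k$, solve

$$(B_{k-1}+\sqrt{\rho_k}\,I)(z^{j+1}-z^j)=-\nabla\phi(z^j)-\rho_k\nabla f(x^k),\qquad j=0,1, \tag{4}$$

and set $y^k=z^2$.

**Step 2.** *Multipliers*

Set $\lambda^k=h(y^k)/\rho_k$ and

$$B_k=h'(y^k)^Th'(y^k)+\rho_k\nabla^2L(y^k,\lambda^k)=\nabla^2\phi(y^k)+\rho_k\nabla^2f(y^k). \tag{5}$$

**Step 3.** *Optimization Phase*

Compute the minimizer $d^k$ of

$$\frac12d^T\nabla^2L(y^k,\lambda^k)d+\nabla f(y^k)^Td+\frac1{2\rho_k}\|h'(y^k)d+2h(y^k)\|^2$$

by solving

$$B_kd^k=-2\nabla\phi(y^k)-\rho_k\nabla f(y^k). \tag{6}$$

**Step 4.** *Update*

Set

$$x^{k+1}=y^k+d^k,\qquad\delta_k=\rho_k+\|y^k-x^k\|+\|d^k\|,\qquad\rho_{k+1}=\delta_k^3/\rho_k. \tag{7}$$

Increase $k$ by one and return to Step 1.

We call an iteration *well defined* if the matrices in (4) and (6) are positive definite and all its points belong to $\Omega$.

**Remarks.**

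1. An iteration evaluates $h$ and $h'$ three times, $\nabla f$ twice, and the Hessian of the Lagrangian once. It needs two Cholesky factorizations. For comparison, the local method of [2] uses two Jacobians, one gradient, and one Hessian.
2. The restoration is inexact on purpose. The small constant term $\rho_k\nabla f(x^k)$ places $y^k$ where $\nabla^2\phi$ carries the curvature information that the Optimization Phase needs.

### 2.1 Local convergence

Fix $x^*\in\Omega$. Let $A=\{i\le p\mid x_i^*=0\}$, let $J=\{1,\dots,n\}\setminus A$, and let $H=\nabla^2\phi(x^*)$.

**Assumption M.** *The point $x^*$ is a local minimizer of $\phi$ on $\Omega$, and the function $x\mapsto h(x^*)^Th(x)$ has Lipschitz third derivatives near $x^*$.*

This assumption holds automatically when $x^*$ is feasible.

**Lemma 2.1.** *Under Assumption M, there is a symmetric trilinear form $T$ such that, for $x^*+u\in\Omega$ near $x^*$,*

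$$\nabla^2\phi(x^*+u)=H+T[u]+O(\|u\|^2), \tag{8}$$

$$\nabla\phi(x^*+u)=\nabla\phi(x^*)+Hu+\tfrac12T[u]u+O(\|u\|^3). \tag{9}$$

*Proof.* Let $\tilde h=h-h(x^*)$, so that $\phi=\phi(x^*)+h(x^*)^T\tilde h+\frac12\|\tilde h\|^2$. Let $\Pi$ be the second-order Taylor polynomial of $\tilde h$ at $x^*$. The Hessian of $\frac12\|\tilde h\|^2$ is $\tilde h'^T\tilde h'+\sum_i\tilde h_i\nabla^2\tilde h_i$. Since $\tilde h(x^*+u)=O(\|u\|)$, replacing $\tilde h$ by $\Pi$ changes this matrix by $O(\|u\|^2)$. Hence (8) holds with $T$ equal to the third derivative of $h(x^*)^T\tilde h+\frac12\|\Pi\|^2$ at $x^*$. Integration gives (9). □

Define

$$\mathcal K=\{t\in\mathbb R^n\mid t_A=0,\ [Ht]_J=0\}\quad\text{and}\quad W(v)=\nabla^2f(x^*)+T[v].$$

**Assumption LS2.** *There is $v^*\in\mathbb R^n$ with $v^*_A=0$ such that*

$$[\nabla f(x^*)+Hv^*]_J=0\quad\text{and}\quad t^TW(v^*)t>0\ \text{ for all nonzero } t\in\mathcal K. \tag{10}$$

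This is the second-order sufficient condition for minimizing $f$ subject to $x_A=0$ and $\nabla_J\phi(x)=0$.

To interpret it at a feasible point, note that in this case $H=h'(x^*)^Th'(x^*)$ and $\mathcal K=\{t\mid t_A=0,\ h'(x^*)t=0\}$. Put $\lambda^*=h'(x^*)v^*$. The equation in (10) says that $\lambda^*$ is the minimum norm solution of $\nabla_JL(x^*,\lambda)=0$. Differentiating $\frac12\|\Pi\|^2$ three times gives

$$t^TW(v^*)t=t^T\nabla^2L(x^*,\lambda^*)t\quad\text{for } t\in\mathcal K.$$

Thus the hypotheses of [2, Theorem 2.1] imply M and LS2.

In Lemmas 2.2–2.4 we assume M and LS2, and we suppose that Step 0 has fixed exactly the variables in $A$. We delete these variables and translate the others so that $x^*=0$. The origin is then an unconstrained local minimizer of $\phi$, and

$$\nabla\phi(0)=0,\qquad H\succeq0,\qquad\mathcal K=\ker H,\qquad\nabla f(0)=-Hv^*.$$

For $t\in\mathcal K$ and small $s$ of either sign, we have $0\le\phi(st)-\phi(0)=s^3T(t,t,t)/6+O(s^4)$. Hence $T(t,t,t)=0$ and, by polarization,

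$$T(t,t',t'')=0\quad\text{for all } t,t',t''\in\mathcal K. \tag{11}$$

Choose $\Lambda>0$ such that $\|\nabla^2\phi(y)-H\|\le\Lambda\|y\|$ and $\|\nabla^2f(y)\|\le\Lambda$ near the origin. We measure the error by

$$\epsilon_k=\|x^k-x^*\|+\rho_k.$$

For a small $\theta\in(0,1]$, we will show that the iteration preserves the conditions

$$\epsilon_k^2\le\theta\rho_k,\qquad B_{k-1}+\sqrt{\rho_k}\,I\succeq\tfrac12\sqrt{\rho_k}\,I,\qquad\|B_{k-1}-H\|\le2\Lambda\sqrt{\rho_k}. \tag{12}$$

The first of them implies $\rho_k\le\epsilon_k\le\theta$. All constants below, including those in $O(\cdot)$, are independent of $k$, of $\theta$, and of the initial data. Within proofs we drop the index $k$ when convenient.

**Lemma 2.2.** *If $\theta$ is small enough and (12) holds, then the points of Step 1 belong to $\Omega$ and*

$$\|y^k\|=O(\epsilon_k),\qquad\|H(y^k-\rho_kv^*)\|=O(\epsilon_k^2). \tag{13}$$

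*Proof.* Let $G=B_{k-1}+\sqrt\rho\,I$ and $E=G-H$. By (12), $\|G^{-1}\|\le2/\sqrt\rho$ and $\|E\|\le(2\Lambda+1)\sqrt\rho$. Therefore $G^{-1}H=I-G^{-1}E$ is bounded. Writing $Hw=HH^+Hw$, we obtain

$$\|G^{-1}Hw\|=O(\|Hw\|)\quad\text{for every } w.$$

Put $w^j=z^j-\rho v^*$ and $s^j=z^{j+1}-z^j$. Suppose that $\|z^j\|=O(\epsilon)$, as is the case for $j=0$. By (9) and $\nabla f(0)=-Hv^*$, equation (4) reads

$$Gs^j=-Hw^j+O(\epsilon^2).$$

Since $\epsilon\le\sqrt\rho$, it follows that

$$\|s^j\|=O\big(\|Hw^j\|+\epsilon^2/\sqrt\rho\big)=O(\epsilon).$$

So $\|z^{j+1}\|=O(\epsilon)$, and $z^{j+1}\in\Omega$ if $\theta$ is small. Moreover,

$$Hw^{j+1}=(Hw^j+Gs^j)-Es^j=O\big(\epsilon^2+\sqrt\rho\,\|Hw^j\|\big).$$

Applying this estimate twice gives $\|Hw^2\|=O(\epsilon^2+\rho\epsilon)=O(\epsilon^2)$. □

**Lemma 2.3.** *If $\theta$ is small enough and (12) holds, then $B_k$ is positive definite and $\|x^{k+1}\|=O(\epsilon_k^3/\rho_k)$.*

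*Proof.* Choose $a>0$ such that $\nu^TH\nu\ge a\|\nu\|^2$ on $\mathcal K^\perp$ and $t^TW(v^*)t\ge a\|t\|^2$ on $\mathcal K$. By (13),

$$y=\rho v^*+t'+O(\epsilon^2)\quad\text{for some } t'\in\mathcal K. \tag{14}$$

By (5) and (8), the matrix $N=B_k-H$ satisfies

$$N=T[y]+\rho\nabla^2f(0)+O(\epsilon^2)=\rho W(v^*)+T[t']+O(\epsilon^2).$$

Using (11), we find a constant $C_1$ such that

$$\|N\|\le C_1\epsilon\quad\text{and}\quad t^TNt\ge(a\rho-C_1\epsilon^2)\|t\|^2\ \text{ for } t\in\mathcal K. \tag{15}$$

Consequently, for $t\in\mathcal K$ and $\nu\in\mathcal K^\perp$,

$$(t+\nu)^TB_k(t+\nu)\ge(a-C_1\epsilon)\|\nu\|^2-2C_1\epsilon\|t\|\|\nu\|+(a\rho-C_1\epsilon^2)\|t\|^2.$$

Since $\epsilon\le\theta$ and $\epsilon^2\le\theta\rho$, the right-hand side is a positive definite form in $(\|\nu\|,\|t\|)$ when $\theta$ is small. Hence $B_k\succ0$.

By (6),

$$B_kx^{k+1}=\big[\nabla^2\phi(y)y-2\nabla\phi(y)\big]+\rho\big[\nabla^2f(y)y-\nabla f(y)\big].$$

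By (8) and (9), the terms $T[y]y$ cancel in the first bracket, which equals $-Hy+O(\epsilon^3)$. This is the role of the factor 2 in (6). The second bracket equals $-\nabla f(0)+O(\epsilon^2)=Hv^*+O(\epsilon^2)$. Writing $x^{k+1}=t+\nu$ with $t\in\mathcal K$ and $\nu\in\mathcal K^\perp$, we get

$$H\nu+N(t+\nu)=-H(y-\rho v^*)+O(\epsilon^3). \tag{16}$$

Taking norms and using (13) and (15) gives, for small $\theta$,

$$\|\nu\|=O(\epsilon^2+\epsilon\|t\|). \tag{17}$$

Next take the inner product of (16) with $t$. Both terms containing $H$ vanish. If $t\ne0$, then (15) and (17) give

$$(a\rho-C_1\epsilon^2)\|t\|\le C_1\epsilon\|\nu\|+O(\epsilon^3)=O(\epsilon^3+\epsilon^2\|t\|).$$

As $\epsilon^2\le\theta\rho$, we conclude that $\|t\|=O(\epsilon^3/\rho)$ for small $\theta$. The same bound holds for $\nu$, by (17) and $\rho\le\epsilon$. □

**Lemma 2.4.** *There is $C\ge1$ with the following property. If $\theta$ is small enough and (12) holds at iteration $k$, then this iteration is well defined, (12) holds at iteration $k+1$, and*

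$$\epsilon_{k+1}\le C\epsilon_k^3/\rho_k\le\epsilon_k/2,\qquad\epsilon_{k+1}\le C\rho_{k+1}. \tag{18}$$

*Proof.* By Lemma 2.3, $\|x^{k+1}\|=O(\theta\epsilon_k)$. For small $\theta$ we thus have $\|x^{k+1}\|\le\epsilon_k/2$, and the iteration is well defined. The triangle inequality gives $\epsilon_k\le\delta_k+\|x^{k+1}\|$, so $\epsilon_k\le2\delta_k$. On the other hand, $\delta_k=O(\epsilon_k)$ by Lemma 2.2. Therefore

$$\frac{\epsilon_k^3}{8\rho_k}\le\rho_{k+1}=O\Big(\frac{\epsilon_k^3}{\rho_k}\Big).$$

Together with Lemma 2.3, this gives $\epsilon_{k+1}\le C\epsilon_k^3/\rho_k$ and $\epsilon_{k+1}\le C\rho_{k+1}$ for some $C\ge1$.

Now require $C^2\theta\le1/2$. Then $C\epsilon_k^3/\rho_k\le C\theta\epsilon_k\le\epsilon_k/2$, and

$$\epsilon_{k+1}^2\le(C\theta^2)(C\rho_{k+1})\le\theta\rho_{k+1}.$$

This is the first condition in (12). The second holds because $B_k\succ0$. Finally, (7) implies $\delta_k^2\le\rho_{k+1}$, whence

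$$\|B_k-H\|\le\Lambda(\|y^k\|+\rho_k)\le\Lambda(\delta_k+\epsilon_{k+1})\le2\Lambda\sqrt{\rho_{k+1}}. \tag{19}$$

This is the third condition. □

We now return to the original variables.

**Theorem 2.1.** *Under Assumptions M and LS2, there are $\theta>0$ and $C\ge1$ with the following property. If $\hat x\in\Omega$ and $\rho_0>0$ satisfy*

$$(\|\hat x-x^*\|+\rho_0)^2\le\theta\rho_0, \tag{20}$$

*then every iteration of Algorithm 2.1 is well defined and satisfies (18). In particular, $(x^k,\rho_k)$ converges Q-quadratically to $(x^*,0)$, with*

$$\epsilon_{k+1}\le C^2\epsilon_k^2\quad\text{for all } k\ge1.$$

*If $h(x^*)=0$, then also $\|\lambda^k-\lambda^*\|=O(\epsilon_k)$ for $k\ge1$, where $\lambda^*=h'(x^*)v^*$.*

*Proof.* By (20), $\rho_0\le\theta$ and $\|\hat x-x^*\|\le\sqrt{\theta\rho_0}\le\theta$. For $i\in A$ this gives $\hat x_i\le\sqrt{\rho_0}$. For the other indices $i\le p$ it gives $\hat x_i\ge x_i^*-\theta>\sqrt{\rho_0}$, if $\theta$ is small. So Step 0 fixes exactly the variables in $A$, and $\|x^0-x^*\|\le\|\hat x-x^*\|$.

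In the remaining variables, $H\succeq0$ and $\|B_{-1}-H\|\le\Lambda\sqrt{\theta\rho_0}$. Hence (12) holds at $k=0$ for small $\theta$, and Lemma 2.4 applies inductively. For $k\ge1$ we have $\epsilon_k\le C\rho_k$, so (18) yields $\epsilon_{k+1}\le C^2\epsilon_k^2$.

If $h(x^*)=0$, then $h'(x^*)$ vanishes on $\mathcal K$, and (14) gives $h(y^k)=\rho_k\lambda^*+O(\epsilon_k^2)$. Division by $\rho_k$ proves the last assertion. □

## 3 Automatic initialization

Condition (20) holds whenever $\rho_0\le\theta/4$ and $\|\hat x-x^*\|\le\frac12\sqrt{\theta\rho_0}$, but $\theta$ is unknown. We now compute a suitable $\rho_0$ from $\hat x$ alone.

Given $x\in\Omega$ and $\tau\ge0$, let $Z=\{i\le p\mid x_i\le\tau\}$ and $F=\{1,\dots,n\}\setminus Z$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $\nabla^2_{FF}\phi(x)$ whose eigenvalues are at most $\tau$. Define

$$R(x,\tau)=\|x_Z\|+\|\nabla_F\phi(x)\|+\|P\nabla_Ff(x)\|$$

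and

$$\tau(x)=\min\{\tau\ge0\mid R(x,\tau)\le\tau^2\}.$$

The function $R(x,\cdot)$ is a right-continuous step function with finitely many jumps. So the minimum exists, and it can be found with at most $p+1$ spectral decompositions.

**Algorithm 3.1.** Given $\hat x\in\Omega$, stop if $\tau(\hat x)=0$. Otherwise, run Algorithm 2.1 with $\rho_0=\tau(\hat x)^2$.

Let $S=\{x\in\Omega\mid\phi(x)=\phi(x^*)\}$. For $Z\subset A$, let $\Omega_Z=\{x\in\Omega\mid x_Z=0\}$. The letter $F$ always denotes the complement of $Z$.

**Assumption G1.** *There is $c>0$ such that, for every $Z\subset A$ and every $x\in\Omega_Z$ near $x^*$,*

$$\phi(x)\ge\phi(x^*)+c\,\operatorname{dist}(x,S\cap\Omega_Z)^2.$$

**Assumption G2.** *There is $c>0$ such that $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for every $x\in S$ near $x^*$.*

Under G1, all points of $S$ near $x^*$ are local minimizers of $\phi$ on $\Omega$. With G2 in addition, $x^*$ is a strict local solution of (2). The following cases are covered.

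1. *Feasible points with LICQ.* One can solve $h=0$ by moving only $m$ variables that are not at their bounds, through a distance $O(\|h(x)\|)$. This gives G1. The usual second-order sufficient condition gives G2, and therefore so do the hypotheses of [2, Theorem 2.1].
2. *Affine constraints, consistent or not.* If $x^*$ minimizes $\phi$ on $\Omega$, then $\phi(x)-\phi(x^*)\ge\frac12\|h(x)-h(x^*)\|^2$ on $\Omega$. Hoffman's error bound for linear systems [17] then gives G1.
3. *Strict minimizers of $\phi$ with quadratic growth.* Here $S$ is locally $\{x^*\}$, so G1 and G2 hold for every $f$. Strict complementarity is not needed.
4. *Example (3).* We have $\phi(x)-\phi(0)\ge(x_2-x_1^2)^2\ge\operatorname{dist}(x,S)^2$, and $f(x)=x_1^2$ on $S$. So G1 and G2 hold.

In the absence of bounds, the next lemma is contained in the equivalences of Rebjock and Boumal [22].

**Lemma 3.1.** *Under Assumption G1, there is $\kappa>0$ such that, for every $Z\subset A$:*

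*(a) $\operatorname{dist}(x,S\cap\Omega_Z)\le\kappa\|\nabla_F\phi(x)\|$ for all $x\in\Omega_Z$ near $x^*$.*

*(b) If $z\in S$ is near $x^*$ and lies in the relative interior of $\Omega_Z$, then $\nabla_F\phi(z)=0$ and the eigenvalues of $\nabla^2_{FF}\phi(z)$ belong to $\{0\}\cup[1/\kappa,\infty)$.*

*Proof.* If (a) fails, there are a set $Z$ and a sequence of points $x\to x^*$ in $\Omega_Z$ such that $\delta=\operatorname{dist}(x,S\cap\Omega_Z)>0$ and $\nabla_F\phi(x)=o(\delta)$. We omit the index of the sequence. For points $w\in\Omega_Z$ with $w-x=O(\delta)$,

$$\phi(w)=\phi(x)+\tfrac12(w-x)^TH(w-x)+o(\delta^2). \tag{21}$$

Taking for $w$ a nearest point of $S\cap\Omega_Z$, we see that $\phi(x)-\phi(x^*)=O(\delta^2)$.

Pass to a subsequence along which, for each $i\in A$, the ratio $x_i/\delta$ is bounded or tends to infinity. Let $Z'\supset Z$ be the set of indices with bounded ratio. Setting these components to zero gives $x'\in\Omega_{Z'}$ with $x'-x=O(\delta)$. By (21), $\phi(x')-\phi(x^*)=O(\delta^2)$. Assumption G1 for $Z'$ now provides $z\in S\cap\Omega_{Z'}$ with $z-x=O(\delta)$.

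The point $w=x+2(x-z)$ eventually belongs to $\Omega_Z$. Indeed, $w_i=3x_i$ for $i\in Z'$, and $x_i/\delta\to\infty$ for every other $i\le p$. Applying (21) to $z$ and to $w$ gives $\phi(w)-\phi(x)=4[\phi(z)-\phi(x)]+o(\delta^2)$. Hence

$$\phi(w)-\phi(x^*)=-3[\phi(x)-\phi(x^*)]+o(\delta^2)\le-3c\delta^2+o(\delta^2)<0,$$

which contradicts G1.

In (b), the point $z$ is an unconstrained local minimizer in the variables $F$. So $\nabla_F\phi(z)=0$ and $\nabla^2_{FF}\phi(z)\succeq0$. Let $w$ be a unit eigenvector with eigenvalue $\sigma>0$, extended by zeros. For small $s>0$, let $z_s$ be a point of $S\cap\Omega_Z$ nearest to $z+sw$. Then $\|z_s-z\|\le2s$ and $\nabla_F\phi(z_s)=0$. Consequently, any limit point $t$ of $(z_s-z)/s$ as $s\to0$ satisfies $\nabla^2_{FF}\phi(z)t_F=0$ and is orthogonal to $w$. By (a), $\|z+sw-z_s\|\le\kappa\sigma s+o(s)$. Thus $1\le\|w-t\|\le\kappa\sigma$. □

The next two proofs share a computation, valid under Assumption M. Suppose that $z=x^*+u\in\Omega_Z$, that $\nabla_F\phi(z)=\nabla_F\phi(x^*)=0$, and that a fixed vector $\bar v$ satisfies $\bar v_Z=0$ and $[\nabla f(x^*)+H\bar v]_F=0$. By (9) and $u_Z=0$,

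$$[Hu]_F=-\tfrac12[T[u]u]_F+O(\|u\|^3),\qquad\nabla f(x^*)^Tu=\tfrac12T(\bar v,u,u)+O(\|u\|^3). \tag{22}$$

Taylor's formula then gives

$$f(z)-f(x^*)=\tfrac12u^TW(\bar v)u+O(\|u\|^3). \tag{23}$$

**Lemma 3.2.** *Assumptions M, G1, and G2 imply Assumption LS2.*

*Proof.* Let $t\in\mathcal K$. Since $\nabla_J\phi(x^*+st)=O(s^2)$, Lemma 3.1 provides points $z_s=x^*+st+O(s^2)$ in $S\cap\Omega_A$, with $\nabla_J\phi(z_s)=0$, for small $s$ of either sign. By G2, $\nabla f(x^*)^Tt=0$. Thus $\nabla_Jf(x^*)$ is orthogonal to the kernel of $\nabla^2_{JJ}\phi(x^*)$, and the equation in (10) has a solution $v^*$ with $v_A^*=0$. Applying (23) and G2 to $z_s$ and letting $s\to0$, we obtain $t^TW(v^*)t\ge2c\|t\|^2$. □

**Lemma 3.3.** *Under Assumptions M, G1, and G2, there is $C_0\ge1$ such that, for all $x\in\Omega$ near $x^*$,*

$$\|x-x^*\|/C_0\le\tau(x)^2\le C_0\|x-x^*\|.$$

*Proof.* We use the following consequence of Weyl's inequality and the Davis–Kahan theorem [11]. Let $Q$ and $Q'$ be symmetric, let the spectrum of $Q$ lie in $\{0\}\cup[\gamma,\infty)$, and let $\|Q'-Q\|\le\tau\le\gamma/3$. Then the spectral projector of $Q'$ for the eigenvalues at most $\tau$ differs from the projector onto $\ker Q$ by $O(\|Q'-Q\|/\gamma)$.

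Put $e=\|x-x^*\|$. If $\tau$ is small and $\tau\ge\sqrt e$, the definition of $R(x,\tau)$ selects $Z=A$. Moreover, $P$ is within $O(e)$ of the projector onto $\ker\nabla^2_{JJ}\phi(x^*)$, which annihilates $\nabla_Jf(x^*)$ by Lemma 3.2. Hence $R(x,\tau)\le C_0e$, with $C_0\ge1$ independent of $\tau$. The choice $\tau=\sqrt{C_0e}$ proves the upper bound.

Suppose that the lower bound fails for every constant. Then there is a sequence $x\to x^*$ with $e>0$ and $\tau^2=o(e)$, where $\tau=\tau(x)$. Passing to a subsequence, we may assume that the selected set $Z$ is fixed. Necessarily $Z\subset A$.

Since $R(x,\tau)\le\tau^2$, setting $x_Z$ to zero and using Lemma 3.1(a) gives $z\in S\cap\Omega_Z$ with $z-x=O(\tau^2)$. Every bounded variable in $F$ satisfies $x_i>\tau$, so $z$ eventually lies in the relative interior of $\Omega_Z$. Put $u=z-x^*$. Then $\|u\|/e\to1$.

Define $v$ by $v_Z=0$ and $v_F=-[\nabla^2_{FF}\phi(z)]^+\nabla_Ff(z)$. By Lemma 3.1(b), these vectors are bounded, so we may assume that $v\to\bar v$. Let $P_z$ be the projector onto $\ker\nabla^2_{FF}\phi(z)$. Lemma 3.1(b) and the perturbation result give $P_z-P=O(\tau^2)$. Therefore

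$$[\nabla f(z)+\nabla^2\phi(z)v]_F=P_z\nabla_Ff(z)=O(\tau^2)=o(\|u\|). \tag{24}$$

Taking limits in (24) and in $\nabla_F\phi(z)=0$ yields $[\nabla f(x^*)+H\bar v]_F=0$ and $\nabla_F\phi(x^*)=0$. So (22) and (23) apply. Multiplying (24) by $u_F$ and using (8), we obtain

$$\begin{aligned}
o(\|u\|^2)&=\nabla f(x^*)^Tu+u^T\nabla^2f(x^*)u+v^T(Hu+T[u]u)+O(\|u\|^3)\\
&=\tfrac12T(\bar v,u,u)+u^T\nabla^2f(x^*)u+\tfrac12T(v,u,u)+O(\|u\|^3)\\
&=2[f(z)-f(x^*)]+o(\|u\|^2).
\end{aligned}$$

This contradicts G2. □

**Theorem 3.1.** *Under Assumptions M, G1, and G2, there are $\varepsilon>0$ and $K\ge1$ with the following property. If $\hat x\in\Omega$ and $0<\|\hat x-x^*\|\le\varepsilon$, then Algorithm 3.1 is well defined, $x^k\to x^*$, and*

$$\epsilon_0\le K\|\hat x-x^*\|,\qquad\epsilon_k\le K\rho_k,\qquad\epsilon_{k+1}\le K\epsilon_k^2\quad\text{for all } k\ge0.$$

*If $\hat x=x^*$, the algorithm stops at once.*

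*Proof.* Lemma 3.2 gives LS2. By Lemma 3.3, $\tau(\hat x)=0$ exactly when $\hat x=x^*$. Otherwise, $\|\hat x-x^*\|+\rho_0\le(C_0+1)\rho_0$ and $\rho_0\le C_0\|\hat x-x^*\|$. Hence (20) holds when $\varepsilon$ is small, and $\epsilon_0\le(C_0+1)\rho_0$. The conclusions follow from Theorem 2.1 and (18). □

In particular, under the hypotheses of [2, Theorem 2.1], the triple $(x^k,\lambda^k,\rho_k)$ converges Q-quadratically to $(x^*,\lambda^*,0)$. In all our results the Q-quadratic rate refers to an error that includes $\rho_k$. For $x^k$ alone it gives an R-quadratic rate.

## 4 Global algorithm

In this section $\Omega=\mathbb R^n$ and $f$ is bounded below. The global theorem of [2] assumes that restoration always reduces $\|h\|$ by a fixed factor, which excludes infeasible problems. We avoid this assumption through a standard hybrid strategy, with the quadratic penalty method as the safeguard.

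**Algorithm 4.1.** Let $\sigma_j>0$ tend to zero. Set $j\leftarrow0$.

**Step 1.** Find $w^j$ such that $\|\nabla\phi(w^j)+\sigma_j\nabla f(w^j)\|\le\sigma_j^2$.

**Step 2.** Run Algorithm 3.1 from $w^j$, and stop if it stops. Abandon the run as soon as an iteration is not well defined or violates

$$\rho_{k+1}\le\min\{\rho_k/2,\ \rho_k^{3/2}\}. \tag{25}$$

In that case, increase $j$ by one and return to Step 1.

Step 1 is possible because a smooth function that is bounded below has points with arbitrarily small gradient. There are three possible outcomes: the algorithm stops, one run continues forever, or all runs are abandoned. We call *terminal* the stopping point, a limit point of the infinite run, or a limit point of $\{w^j\}$, respectively. In the third case a terminal point need not exist if $\{w^j\}$ is unbounded.

**Theorem 4.1.** *Let $\Omega=\mathbb R^n$, let $f$ be bounded below, and let $x^*$ be a terminal point of Algorithm 4.1. Then:*

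1. *$\nabla\phi(x^*)=0$.*
2. *If G1 holds at $x^*$, then $\nabla f(x^*)$ belongs to the range of $\nabla^2\phi(x^*)$. At a feasible point this is the KKT condition.*
3. *If M, G1, and G2 hold at $x^*$, then Step 1 is executed finitely many times. Either the algorithm stops at $x^*$, or its last run satisfies $(x^k,\rho_k)\to(x^*,0)$ Q-quadratically.*

*Proof.* Let $H=\nabla^2\phi(x^*)$ and let $P_*$ be the projector onto $\ker H$. If the algorithm stops, then $R(x^*,0)=0$ and all the claims follow.

Suppose that a run continues forever. By (7) and (25), $\delta_k\le\rho_k^{5/6}$ and $\rho_k$ decreases geometrically. So the whole run converges to $x^*$, and $\epsilon_k$, $\|y^k-x^*\|$, and $\|d^k\|$ are all $O(\rho_k^{5/6})$. Taking limits in (6) proves item 1. Multiplying (6) by $P_*$ gives

$$\rho_kP_*\nabla f(y^k)=-2P_*\nabla\phi(y^k)-P_*(B_k-H)d^k=O(\rho_k^{5/3}),$$

which proves item 2. For large $k$, the conditions (12) hold: we have $\epsilon_k^2=o(\rho_k)$, the matrix $B_{k-1}$ is positive definite, and the third condition follows as in (19). Lemmas 3.2 and 2.4 then give item 3.

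Finally, suppose that all runs are abandoned, and consider a subsequence $w^j\to x^*$. Along it, $\nabla\phi(w^j)=O(\sigma_j)$, which proves item 1. Under G1, Lemma 3.1 provides $z^j\in S$ with $\nabla\phi(z^j)=0$ and $w^j-z^j=O(\sigma_j)$. Hence $\nabla\phi(w^j)=H(w^j-z^j)+o(\sigma_j)$. The inequality in Step 1 now gives $P_*\nabla f(w^j)\to0$, proving item 2.

If M, G1, and G2 held at $x^*$, Theorem 3.1 would apply to $w^j$ for large $j$ in the subsequence. The run from $w^j$ would either stop or satisfy $\rho_{k+1}\le K^3\rho_k^2$ for all $k$, with $\rho_0$ arbitrarily small. It would then never be abandoned. So this outcome cannot occur under the hypotheses of item 3. □

## 5 Lipschitz Hessians do not suffice for infeasible problems

Assumption M asks for more smoothness when $h(x^*)\ne0$. We now use a resisting oracle argument to show that some such requirement is unavoidable.

A *deterministic method* generates points $w^0,w^1,\dots$, where $w^k$ may depend on $f$ and on the germs of $h$ at $w^0,\dots,w^{k-1}$. In particular, it may use all the derivatives that exist at those points. Both its evaluation points and its iterates are counted among the $w^k$.

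**Theorem 5.1.** *Let $\Omega=\mathbb R^2$, $m=1$, and $f(x)=x_2$. There is $\beta\in(0,1)$ with the following property. For every deterministic method starting at $w^0=0$ and every $r\in(0,1]$, there are a function $h\ge1$ with locally Lipschitz Hessian and a point $x^*$ satisfying G1 and G2 such that $\|x^*\|\le r$ and*

$$\|w^k-x^*\|\ge\tfrac12r\beta^{k+1}\quad\text{for all } k.$$

*Proof.* Let $\chi$ be a $C^\infty$ function supported in the unit disc and equal to one on the disc of radius $1/2$. Take $\beta\le1/8$ and put $r_k=r\beta^k$. We construct smooth functions $q_k$ and closed discs $D_k$, with center $c^k$ and radius $r_k$, such that

$$q_k(x)=(x_2-c_2^k)-(x_1-c_1^k)^2\quad\text{on } D_k. \tag{26}$$

Let $D_k'$ denote the concentric closed disc of half the radius. Start with $c^0=0$ and $q_0(x)=x_2-x_1^2$. For $s_k=\pm2r_{k+1}$, set

$$b_k(x)=2s_k(x_1-c_1^k)\,\chi\Big(\frac{x-c^k}{r_k}\Big),\qquad q_{k+1}=q_k+b_k,\qquad c^{k+1}=c^k+(s_k,-s_k^2).$$

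Since $\|c^{k+1}-c^k\|\le3r_{k+1}$, we have $D_{k+1}\subset D_k'$. Completing the square on $D_k'$ gives (26) for $k+1$.

The two signs of $s_k$ produce disjoint discs. Choose the sign so that $w^k\notin D_{k+1}$, and give the method the germ of $1+q_{k+1}^2$ at $w^k$. Define

$$b=\sum_{k\ge0}b_k,\qquad q=q_0+b,\qquad h=1+q^2.$$

All the terms after $b_k$ are supported in $D_{k+1}$, so every answer is consistent with $h$. Let $x^*$ be the common point of the discs. Then $\|x^*\|\le r$. Since $x^*\in D_{k+1}'$ and $w^k\notin D_{k+1}$, we also have $\|w^k-x^*\|\ge r_{k+1}/2$.

We next verify the smoothness of $h$. For a constant $C_\chi$ that depends only on $\chi$,

$$\|\nabla^jb_k\|\le C_\chi\beta r_k^{2-j},\qquad j=0,1,2,3.$$

The second and third derivatives of $b_k$ vanish outside $D_k\setminus D_k'$, and these sets are pairwise disjoint. Hence $b$ is continuously differentiable and $\nabla b$ is Lipschitz with constant $C_\chi\beta$. Away from $x^*$, the function $b$ is smooth and $\|\nabla^3b(x)\|\le2C_\chi\beta/\|x-x^*\|$.

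Evaluating (26) and its gradient at $c^k$ and taking limits gives $q(x^*)=0$ and $\nabla q(x^*)=(0,1)^T$. In particular, $q(x)=O(\|x-x^*\|)$. By Leibniz' rule, the third derivatives of $q^2$ are bounded on bounded subsets of $\mathbb R^2\setminus\{x^*\}$. So the Hessian of $q^2$ extends to a locally Lipschitz function on $\mathbb R^2$. As $q^2$ is continuously differentiable, $h$ has a locally Lipschitz Hessian.

Finally, fix $\beta$ so that $C_\chi\beta\le1/4$. Then $\|\nabla b\|\le1/2$, so $\partial q/\partial x_2\ge1/2$ everywhere. Since $S=q^{-1}(0)$,

$$\phi(x)-\phi(x^*)\ge q(x)^2\ge\tfrac14\operatorname{dist}(x,S)^2,$$

which is G1. For $x=x^*+u\in S$, Taylor's formula gives $|u_2-u_1^2|\le\frac14\|u\|^2$. If $\|u\|\le1/4$, this implies $u_2^2\le\frac14\|u\|^2$, and so $u_1^2\ge\frac34\|u\|^2$. Therefore $f(x)-f(x^*)=u_2\ge\frac12\|u\|^2$, which is G2. □

Thus, on this class of problems, no deterministic method that uses boundedly many points per iteration can guarantee R-superlinear convergence, however close it starts.

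## 6 Conclusions

The local quadratic convergence of Inexact Restoration does not depend on the existence of a feasible point. Under Assumptions M, G1, and G2, a single algorithm converges quadratically to the best nearby point of least infeasibility, using one Hessian per iteration and only a primal initial point. These assumptions hold for the regular feasible problems of [2] and also allow infeasible problems whose least infeasible points are not isolated.

Some questions remain open. Theorem 5.1 shows that Lipschitz Hessians are insufficient in the infeasible case, but it does not show that the smoothness in Assumption M is minimal. The globalization has been proved only for problems without bounds. Finally, the analysis assumes exact arithmetic and we report no numerical experiments. Since $B_k$ may become ill-conditioned as $\rho_k\to0$, the accuracy attainable in floating point arithmetic needs a separate study.
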